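# SHEAF REFINEMENT: THE EXACT EXPRESSIVE POWER OF DEEP SHEAF NETWORKS ON DIRECTED HYPERGRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sheaf neural networks read the orientation of a hyperedge through a complex phase, as in the Directional Sheaf Hypergraph Network (DSHN), or also through role-aware bilinear restriction maps, as in SheaFormer. We determine which nodes of a uniform directed hypergraph these networks can distinguish when depth, width and stalk dimension are unrestricted. Their power is exactly that of an explicit refinement procedure, and one scalar stream attains it. We then determine when this procedure matches color refinement, the Weisfeiler–Leman test that bounds hypergraph message passing. It does so on all $\Delta$-degenerate hypergraphs if and only if $\Delta$ is at most 0 for the restriction maps of DSHN without the phase, 1 with the phase, 2 for SheaFormer without the phase, and 3 with it. For restriction maps of degree $g$ the threshold is $2g$, and the phase adds exactly one. Hyperedges and node degrees may be arbitrarily large: depth recovers information that every individual layer discards. Without sparsity, SheaFormer matches color refinement exactly when hyperedges have at most four nodes, and the two kinds of restriction maps are incomparable. Finally, we find the sharp density exponent above which even node identifiers do not allow SheaFormer to determine a random hypergraph.

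## 1 INTRODUCTION AND PREVIOUS WORKS

Sheaf neural networks (Hansen & Gebhart, 2020; Bodnar et al., 2022) propagate features with an operator built from learned restriction maps. Duta et al. (2023) carried the construction to hypergraphs, and DSHN (Mule et al., 2026) added a complex phase that records whether a node is in the head or the tail of a hyperedge. These networks keep a state only on nodes, so everything they learn about a hyperedge passes through a node-to-node operator.

SheaFormer (Anonymous, 2026) views a diagonal sheaf as a bank of heads and computes each restriction coefficient as a bilinear form in a node and the head and tail contexts of a hyperedge. Its authors prove that these maps see orientation when the phase is switched off. They also give two orientations of a four-cycle that one SheaFormer layer separates and one diagonal DSHN layer does not. This leaves the comparison between deep networks open. Does role awareness make the phase redundant? Do more heads or full matrices distinguish more? Is either architecture as strong as message passing with states on hyperedges?

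The usual reference for such questions is color refinement (Morris et al., 2019; Xu et al., 2019), which has versions for directed graphs (Rossi et al., 2023) and hypergraphs (Böker, 2019; Huang & Yang, 2021; Choi et al., 2026). Agarwal et al. (2006) showed that classical hypergraph Laplacians reduce to graph Laplacians, and Jiang et al. (2026) arrange hypergraph architectures in a strict expressivity hierarchy. To our knowledge, no earlier work characterizes deep sheaf hypergraph networks or identifies the sparsity at which depth compensates for their restricted layers.

Several of our tools have precedents. Power sums are a standard encoding of multisets (Zaheer et al., 2017), and Grohe et al. (2022) show that counting trees of bounded degree is weaker than color refinement. Closest to our positive result, Becker et al. (2011) reconstruct degenerate graphs by peeling power sums, using node identifiers and a central decoder. Our nodes are anonymous, so a node that has decoded its hyperedges cannot name them and must report them through the same restricted operator. Our last theorem is a higher-order, directed counterpart of the reconstruction thresholds for graph projections of Bresler et al. (2024; 2025).

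We make three contributions:

1. We characterize sheaf hypergraph networks at every depth by a *sheaf refinement*. The unmodified SheaFormer block realizes it with one stream, so additional heads and full restriction maps add no separating power (Theorem 1).
2. We give the exact degeneracy up to which each architecture matches color refinement (Theorem 2), and the exact hyperedge shapes for which it always does (Theorem 3).
3. We give the sharp density exponent at which polynomial restriction maps cease to determine a random hypergraph, whatever the node features (Theorem 4).

## 2 PRELIMINARIES

**Directed hypergraphs.** Each hyperedge $e$ of $\mathcal H=(V,E)$, $|V|=n$, is the disjoint union of a nonempty head $H(e)$ and a nonempty tail $T(e)$. Hypergraphs are *uniform*: all heads have $k_H$ nodes and all tails have $k_T$. We call $(k_H,k_T)$ the *shape* and put $k=k_H+k_T$. The *role* of $i\in e$ is $\rho_{ie}\in\{H,T\}$. Input features are one-hot encodings of a node coloring $\psi_0$. Two hypergraphs are compared through their disjoint union.

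**Sheaf networks.** Fix a charge $q\in[0,1/2)$. Put $s=e^{-2\pi\mathbf iq}$, $S_H=1$, $S_T=s$ and $S_{ie}=S_{\rho_{ie}}$. Restriction maps $F_{ie}\in\mathbb R^{d\times d}$ define

$$Q_{ij}=\frac1k\sum_{e\ni i,j}\overline{S_{ie}}S_{je}\,\widetilde D_i^{-1/2}F_{ie}^\top F_{je}\widetilde D_j^{-1/2},\qquad D_i=\sum_{e\ni i}F_{ie}^\top F_{ie}.\tag{1}$$

As in SheaFormer, $\widetilde D_i$ is $D_i$ with its eigenvalues floored at a constant $\eta>0$. A layer of a *sheaf network* computes $Z=Q(I_n\otimes W_1)XW_2$ and replaces $X_i$ by a function of $(X_i,Z_i)$. This function is common to all nodes and may depend on global statistics. Our negative results hold for all such networks, with or without the floor.

Our positive results use only the SheaFormer block

$$X\longmapsto\sigma\big(X+\mathrm{Norm}(Z)\big),\qquad\sigma(\zeta)=\zeta\,\mathbf 1[\Re\zeta\ge0].\tag{2}$$

In each channel, Norm centers the real and imaginary parts, whitens them by an invertible matrix, and applies a learned real affine map. The last layer omits $\sigma$ and is followed by another Norm.

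**Restriction generators.** Let $\mathbf u_i$ be the row vector of real and imaginary parts of $X_i$, and let

$$\mathbf v_{ie}=\frac1{k-1}\Big[\sum_{j\in H(e)\setminus\{i\}}\mathbf u_j\ \Big\|\sum_{j\in T(e)\setminus\{i\}}\mathbf u_j\Big].$$

We consider three ways to generate each entry of $F_{ie}$:

- *Role-blind MLP:* an MLP of $\mathbf u_i$ and $\sum_{j\in e}\mathbf u_j$, as in DSHN.
- *Degree $g$:* the form $\mathbf u_iM(\mathbf v_{ie}^{\otimes g})^\top$ with $M$ learned. SheaFormer has $g=1$.
- *Role-aware MLP:* an MLP of $\mathbf u_i$ and $\mathbf v_{ie}$, used as an experimental control by Anonymous (2026).

The MLPs have unrestricted width.

**Color refinement.** Given a coloring $\psi$, the *histogram* $h_e(c,\rho)$ counts the members of $e$ with color $c$ and role $\rho$. The *unoriented histogram* is $\bar h_e(c)=h_e(c,H)+h_e(c,T)$. The *view* of $e$ from $i$ is

$$z_{ie}=h_e-\delta_{\psi(i),\rho_{ie}},$$

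where $\delta_x$ denotes a unit vector. Since the shape is fixed, $\psi(i)$ and $z_{ie}$ determine $\rho_{ie}$ and $h_e$. One round of color refinement is

$$\mathrm{CR}(\psi)(i)=\big(\psi(i),\{\!\{z_{ie}:e\ni i\}\!\}\big).$$

This is the Weisfeiler–Leman test on the role-labeled incidence graph. A generator at a given charge is *complete* on $\mathcal H$ if, for every $\psi_0$, some network of the form of Eq. 2 separates all pairs of nodes that iterated color refinement separates.

## 3 SHEAF DIFFUSION AS A REFINEMENT PROCEDURE

We first replace the network by a combinatorial procedure. Proofs are collected in Appendix A.

**Observables.** Call a real function $f(c,z)$ of a color and a view *admissible* as follows. For the role-blind MLP, it depends only on $c$ and the unoriented histogram. For the generator of degree $g$, it is a polynomial of degree at most $g$ in $z$ for each $c$. For the role-aware MLP, it is arbitrary. The *observables* of node $i$ are the numbers

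$$O_i(f,c)=\sum_{e\ni i}\ \sum_{j\in e:\ \psi(j)=c}\overline{S_{ie}}S_{je}\,f(\psi(i),z_{ie})\,f(c,z_{je}),\tag{3}$$

for all admissible $f$ and all colors $c$. One round of *sheaf refinement* is $\mathrm{SR}(\psi)(i)=(\psi(i),O_i)$.

The coloring $\mathrm{CR}(\psi)$ refines $\mathrm{SR}(\psi)$. Both procedures preserve refinement between colorings, because a coarser histogram is a linear image of a finer one. Both stabilize within $n-1$ rounds.

**Theorem 1.** *Fix a hypergraph, an input coloring $\psi_0$, a type of generator, a charge and $L\ge0$.*

1. *In every sheaf network with $L$ layers, of any stalk dimension and with diagonal or full restriction maps, nodes with the same color under $\mathrm{SR}^{2L}(\psi_0)$ have the same output.*
2. *Some network with $L+2$ blocks of the form of Eq. 2, stalk dimension one, $n$ channels and a single generator shared by all layers separates all nodes with different colors under $\mathrm{SR}^L(\psi_0)$.*

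Once depth and channels are free, separating power therefore depends only on the generator and the charge.

## 4 SHARP THRESHOLDS FOR COMPLETENESS

**Degeneracy.** A hypergraph is *$\Delta$-degenerate* if every nonempty set of hyperedges has a node that lies in at least one and at most $\Delta$ of them. Equivalently, it is emptied by *$\Delta$-peeling*, each step of which deletes all hyperedges that contain a node of current degree at most $\Delta$. This condition bounds neither the hyperedge size nor the maximum degree. The following is our main result.

**Theorem 2.** *Define $t$ by the table.*

| Generator | $q=0$ | $0<q<1/2$ |
|---|---|---|
| Role-blind MLP (DSHN) | $0$ | $1$ |
| Bilinear (SheaFormer) | $2$ | $3$ |
| Degree $g\ge0$ | $2g$ | $2g+1$ |
| Role-aware MLP | $\infty$ | $\infty$ |

1. *The generator is complete on every $t$-degenerate hypergraph. If $t$-peeling takes $\ell$ steps, then $\min\{n,2^\ell(R+1)\}+1$ layers suffice to match $R$ rounds of color refinement.*
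2. *If $t<\infty$, there is a colored $(t+1)$-degenerate hypergraph with a set of nodes that one round of color refinement splits into equal halves, but on which every sheaf network with this generator and charge has constant output. Any two of its hyperedges share at most one node.*

Thus the contributions of the two mechanisms add: bilinear role awareness raises the threshold by two, and the phase raises it by one. The phase is not redundant at any finite degree.

**How depth helps.** For SheaFormer, Eq. 3 consists of moments of low order, which cannot identify the views of a node of large degree. They do identify the views of a node $j$ of degree at most $t$. Once the color of $j$ records this list, a hyperedge containing that color has at most $t$ possible forms, and a polynomial of low degree can select each form. Every node can then count these hyperedges and subtract them from its observables, which exposes the next step of the peeling.

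**Hyperedge shape.** Without a sparsity assumption, the generators are ordered differently.

**Theorem 3.** *Fix a shape $(k_H,k_T)$.*

1. *At any charge, the generator of degree $g\ge1$ is complete on all hypergraphs of this shape if and only if $k\le2g+2$.*
2. *At any charge $0<q<1/2$, the role-blind MLP is complete on all hypergraphs of this shape if and only if $k\le4$ or $\min\{k_H,k_T\}=1$.*

On directed graphs, the one-layer advantage proved by Anonymous (2026) thus disappears when both generators are used in deep networks of the form of Eq. 2 with $q>0$. On hypergraphs they are incomparable. SheaFormer is stronger on 2-degenerate hypergraphs, while the generator of DSHN is stronger when hyperedges have one tail and at least four heads.

**Restoring completeness.** Theorem 2 offers two remedies. One is the role-aware MLP. The other keeps the bilinear generator and adds to the head of each hyperedge a private node of a new color. The resulting hypergraph peels in one step, so $2R+3$ layers match $R$ rounds of color refinement.

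## 5 RANDOM HYPERGRAPHS AND NODE IDENTIFIERS

Node identifiers make sufficiently large message-passing networks universal on connected graphs (Loukas, 2020). On a hypergraph with identifiers, one round of color refinement lists every hyperedge. Polynomial restriction maps behave differently.

Call two distinct hypergraphs with the same node set and shape *$g$-twins* if Eq. 1 gives the same operator on both for every signal, every charge and every generator of degree $g$. No choice of node features, depth or spectral filter then distinguishes them.

**Theorem 4.** *Fix $g\ge1$, a shape with $k>a:=2g+2$, and $0<\theta<k$. Put*

$$\theta^*=a-\frac{k-a}{\binom ka-1}.$$

*Let each $k$-subset of $V$ be a hyperedge independently with probability $n^{\theta-k}$, with a uniformly random head. With probability tending to one as $n\to\infty$:*

1. *If $\theta<\theta^*$, the hypergraph has no $g$-twin. It is already determined by the scalar operators at zero charge on one-hot identifiers.*
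2. *If $\theta>\theta^*$, it has a $g$-twin that is not isomorphic to it.*

There are $\Theta(n^\theta)$ hyperedges with high probability. For SheaFormer with $k=5$, the transition is at $\theta^*=15/4$. At $a=2$ the formula gives $2-2/(k+1)$, the exponent for weighted graph projections in Bresler et al. (2025).

## 6 CONCLUSIONS

The separating power of a deep sheaf hypergraph network is fixed by its restriction generator and its charge. Depth makes the network as strong as general message passing up to an exact level of degeneracy, and one level higher no depth suffices.

These results concern separation on uniform hypergraphs and make no claim about training. The positive results choose real parameters for the given hypergraph and use the degree floor. Some such device is necessary, since without the floor doubling every hyperedge leaves $Q$ unchanged. We leave open whether the factor $2^\ell$ in Theorem 2 is necessary, the case $\theta=\theta^*$, and the thresholds for hypergraphs of mixed shapes.

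## A PROOFS

### A.1 WHAT ONE ROUND DETERMINES

Fix a color $c_0$ and consider a view $z$ from a node $i$ of that color. Let $h$ be the corresponding histogram, $w$ its restriction to colors other than $c_0$, and $r\in\{0,1\}$ the indicator that $i$ is a head. The coordinate sum $|w|$ is at most $k-1$.

Because the shape is fixed, $h$ is an affine function of $w$, and $z$ and $(w,r)$ are affine functions of each other. Since $r^2=r$, the polynomials of degree at most $m$ in $z$ are the functions $P_1(w)+rP_2(w)$ with $\deg P_1\le m$ and $\deg P_2\le m-1$. Within one hyperedge we abbreviate $S_{je}$ and $z_{je}$ to $S_j$ and $z_j$. We write $w^{\underline\alpha}=\prod_xw_x(w_x-1)\cdots(w_x-\alpha_x+1)$.

The contribution of a hyperedge to $O_i(f,c)$ is a function $\varphi_{f,c}(z)$. A real function $\mu$ on views *annihilates* $\varphi$ if $\sum_z\mu(z)\varphi(z)=0$. It is *invisible* if it annihilates every $\varphi_{f,c}$. Two nodes of color $c_0$ have equal observables exactly when the difference of their view counts is invisible.

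**Lemma 1.** *Let $\mu$ be invisible for the generator of degree $g$, and let $t=2g+\mathbf 1[q>0]$.*

*(a) For every color $c$ and all polynomials $P,P'$ of degree at most $g$, $\mu$ annihilates $\overline{S_i}P(z)\sum_{j:\psi(j)=c}S_jP'(z_j)$.*

*(b) It annihilates $G(w)$ for $\deg G\le2g$ and $rG(w)$ for $\deg G\le t-1$. In particular, it annihilates all polynomials of degree at most $2g$ in $z$.*

*(c) If $\mu$ is the difference of two multisets with at most $t$ elements each, then $\mu=0$.*

*Proof.* Polarizing in $f$ shows that $\mu$ annihilates

$$\overline{S_i}\sum_{j:\psi(j)=c}S_j\big[f(c_0,z)f'(c,z_j)+f'(c_0,z)f(c,z_j)\big]\tag{4}$$

for all admissible $f,f'$. For $c\ne c_0$, taking $f$ supported on $c_0$ and $f'$ on $c$ proves (a). If $P'$ depends only on the coordinates of $w$, the function in (a) is then

$$\overline{S_i}\,P(z)\big[w_{c,H}P'(w-\delta_{c,H})+s\,w_{c,T}P'(w-\delta_{c,T})\big].\tag{5}$$

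*Part (b) for $q>0$.* The numbers $1$ and $s$ are linearly independent over $\mathbb R$. We have $\sum_c\varphi_{1,c}=(k_H+sk_T)\overline{S_i}$, so $\mu$ annihilates $r$ and $1-r$. In Eq. 5 take $P=rP_0(w)$ or $P=(1-r)P_0(w)$, with $\deg P_0\le g-1$. Then $S_i$ is constant on the support of $P$, so the two terms are annihilated separately. The products $P_0(w)w_xP'(w-\delta_x)$ span all nonconstant monomials of degree at most $2g$, which proves (b).

If all views in the support of $\mu$ have the same $r$, the factor $r$ or $1-r$ is unnecessary. In that case $\mu$ annihilates all polynomials of degree at most $2g+1$ in $w$.

*Part (b) for $q=0$.* Let $P,P'$ be polynomials in $w$ of degree at most $g$. Eq. 4 with $c=c_0$ shows that $(k-|w|)PP'$ is annihilated. Adding Eq. 5 over all $c\ne c_0$ gives $P\,\Lambda P'$, where

$$\Lambda P'(w)=(k-|w|)P'(w)+\sum_xw_xP'(w-\delta_x),\qquad\Lambda w^{\underline\alpha}=(k-|\alpha|)\,w^{\underline\alpha}.$$

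The monomials with $|\alpha|\ge k$ vanish on all views. Hence every $G(w)$ of degree at most $2g$ is annihilated.

Now replace $P$ by $rP_0(w)$, with $\deg P_0\le g-1$. Eq. 4 with $c=c_0$ gives $P_0P'\,[r(k-|w|)+h(c_0,H)]$. Its second term has degree at most $2g$ in $w$. Therefore $\mu$ annihilates

$$r\,(k-|w|)\,G(w)\qquad\text{whenever }\deg G\le2g-1.\tag{6}$$

Adding Eq. 5 as before gives $rP_0\,\Lambda P'$, and (b) follows.

*Part (a) for $c=c_0$.* Eq. 4 handles the part symmetric in $P,P'$. Write $P=P_1+rP_2$ and $P'=P_1'+rP_2'$, and let $G=P_2P_1'-P_1P_2'$, which has degree at most $2g-1$. Twice the antisymmetric part is

$$G(w)\big[s\,r\,h(c_0,T)-\bar s\,(1-r)\,h(c_0,H)\big].$$

For $q>0$ this is annihilated by (b). For $q=0$ the bracket equals $r(k-|w|)-h(c_0,H)$, and we use Eq. 6 and (b).

*Part (c).* A multiset of at most $m$ vectors is determined by its moments of degree at most $m$. To see this, project two such multisets by a linear functional injective on their union and apply Newton's identities. For $q=0$ this proves (c). For $q>0$, the two multisets have equally many views of each role. If each role has at most $2g$ views, apply (b) to each role. Otherwise all views have one role, and the moments of degree $2g+1$ agree too. □

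**Lemma 2.** *For the role-aware MLP, only $\mu=0$ is invisible. For the role-blind MLP, an invisible $\mu$ sums to zero over the views with any given unoriented histogram. If also $q>0$, its restriction to a given unoriented histogram and a given $r$ annihilates all affine functions of $z$.*

*Proof.* In the first case let $f$ be the indicator of $(c_0,z_0)$. Then $\varphi_{f,c_0}$ is a positive multiple of the indicator of $z_0$.

In the second case let $f$ be the indicator of an unoriented histogram $\bar h$. On its support,

$$\varphi_{f,c}=\overline{S_i}\,\big[s\bar h(c)+(1-s)h(c,H)\big].$$

The sum over $c$ is a nonzero multiple of $\overline{S_i}$. Thus the restriction of $\mu$ annihilates $\overline{S_i}$, and for $q>0$ also $\overline{S_i}h(c,H)$. For $q>0$, independence of $1$ and $\bar s$ separates the roles. □

### A.2 THE REFINEMENT THEOREM

*Proof of Theorem 1(1).* Suppose $X$ is constant on the classes of $\psi$. Every entry of $F_{ie}$ is then an admissible function. By Lemmas 1(b) and 2, $D_i$ is constant on the classes of $\psi'=\mathrm{SR}(\psi)$. So is $Y_j=\widetilde D_j^{-1/2}W_1X_jW_2$. Now

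$$Z_i=\frac1k\widetilde D_i^{-1/2}\sum_c\Big(\sum_{e\ni i}\ \sum_{j\in e:\ \psi'(j)=c}\overline{S_{ie}}S_{je}F_{ie}^\top F_{je}\Big)Y_c.$$

The matrix in parentheses is constant on the classes of $\mathrm{SR}(\psi')$. For degree $g$ this is Lemma 1(a), and for the role-aware MLP it is Lemma 2. For the role-blind MLP it follows from the polarization in Eq. 4, since equally colored members of a hyperedge have equal restriction maps. The next signal is therefore constant on the classes of $\mathrm{SR}^2(\psi)$, and induction finishes the proof. □

*Proof of Theorem 1(2).* Index the channels by the nodes $v$ and write $\psi_l=\mathrm{SR}^l(\psi_0)$. Put $\varepsilon_l=\varepsilon^{L+1-l}$, with $\varepsilon>0$ to be chosen small. We maintain the following invariant after round $l$:

$$\Re X=O(\varepsilon_l),\qquad\Im X_{iv}=U_{iv}:=\mathbf 1[v\preceq_li],$$

where $\preceq_l$ is a preorder whose equivalence classes are those of $\psi_l$. Rows of $U$ agree within classes. Rows from different classes are linearly independent, since the incidence matrix of a partial order is unitriangular in a linear extension.

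*Initialization.* Embed the input linearly as $X_{iv}=\varepsilon_0\mathbf 1[\psi_0(i)=\psi_0(v)]$. One block whose Norm outputs the constant $-\varepsilon_0/2+\mathbf i$ establishes the invariant for $l=0$.

*The shared generator.* Let the generator read only imaginary parts. For degree $g$, let $M$ be its coefficient matrix. It has only $n$ nonzero rows, so for $g=1$ it has the factorization used by SheaFormer. For an MLP, let $M$ be its table of values on the finitely many inputs that can arise from a $0/1$ matrix $U$. A wide MLP interpolates this table.

For any $U$ as above, varying $M$ produces every admissible function. This follows from independence of the distinct rows and, for degree $g$, from $|z|=k-1$, which lets us homogenize polynomials. Likewise $Uy$ ranges over all functions of the color as $y$ ranges over $\mathbb R^n$.

Choose the free entries of $M$, the entries of $y$ and a real number $\lambda$ algebraically independent over $\mathbb Q(\Re s,\Im s)$. Take $M$ small enough that $D_i\le\eta$ for every $0/1$ matrix $U$. Set

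$$\xi(i)=\Re(QUy)_i+\lambda\,\Im(QUy)_i.$$

Then $k\eta\,\xi(i)$ is a polynomial in $(M,y,\lambda)$ over that field. Two nodes of the same color have equal values of $\xi$ exactly when these polynomials coincide, that is, when their observables coincide. Define $v\preceq_{l+1}i$ to mean $v\preceq_li$ and $\xi(v)\le\xi(i)$. The classes of this preorder are those of $\psi_{l+1}$.

*One round.* Take $W_1=1$ and $W_2=y\mathbf 1^\top$. Every channel of $Z$ equals $\mathbf iQUy+O(\varepsilon_l)$. Let $\gamma>0$ be smaller than every nonzero gap between values of $\xi$. On the given input, Norm can realize any real affine map in each channel. Choose it to output in channel $v$ the real number

$$\varepsilon_{l+1}\big(\xi(i)-\xi(v)+\gamma/2+O(\varepsilon_l)\big).$$

For small $\varepsilon$, the real part of $X+\mathrm{Norm}(Z)$ is positive if $\xi(i)\ge\xi(v)$ and negative otherwise. Applying $\sigma$ gives the invariant for $l+1$.

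After round $L$, use a last block with zero update and an injective output normalization. □

### A.3 THE DEGENERACY THRESHOLDS

*Proof of Theorem 2(1).* Lemma 2 settles the role-aware MLP, and a $0$-degenerate hypergraph has no hyperedges. The admissible functions of the role-blind MLP include those of degree zero. It remains to treat degree $g$ with $t\ge1$. We say that a coloring *determines* a quantity if the quantity is constant on its classes.

Let $E_1=E$. Let $V_m$ be the set of nodes lying in at most $t$ hyperedges of $E_m$, and let $E_{m+1}$ consist of the hyperedges of $E_m$ that avoid $V_m$. Thus $E_{\ell+1}=\emptyset$. Call $\psi$ *$m$-adapted* if $V_1,\dots,V_m$ are unions of its classes, and put

$$\mathrm{CR}_m(\psi)(i)=\big(\psi(i),\{\!\{z_{ie}:e\ni i,\ e\notin E_{m+1}\}\!\}\big).$$

**Claim.** *If $\psi$ is $m$-adapted, then $\mathrm{SR}^{2^m}(\psi)$ refines $\mathrm{CR}_m(\psi)$.*

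The case $m=0$ is trivial. Let $m\ge1$ and assume the claim for $m-1$.

*Nodes of $V_m$ decode their views.* The coloring $\mathrm{SR}^{2^{m-1}}(\psi)$ refines both $\mathrm{SR}(\psi)$ and $\mathrm{CR}_{m-1}(\psi)$. By subtraction, it determines the observables with the sum restricted to $E_m$. By Lemma 1(c), it determines the list $\{\!\{z_{je}:j\in e\in E_m\}\!\}$ of each $j\in V_m$.

Let $\psi'$ be $\psi$ with these lists appended. Then $\psi'$ is $m$-adapted, and $\mathrm{SR}^{2^m}(\psi)$ refines $\mathrm{SR}^{2^{m-1}}(\psi')$. Repeating the subtraction for $\psi'$ shows that $\mathrm{SR}^{2^m}(\psi)$ determines the $\psi'$-observables restricted to $E_m$.

*The other nodes count the peeled hyperedges.* Views and histograms below refer to $\psi$. Fix $i\notin V_m$, take $c_0=\psi(i)$, and fix a class $K\subseteq V_m$ of $\psi'$. Its members share one list, with distinct entries $z^1,\dots,z^p$, where $p\le t$. Let $h^b$ and $\rho^b$ be the histogram and role corresponding to $z^b$.

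Let $N_K(\rho,b)$ count the pairs $(e,j)$ such that $e\in E_m$ contains $i$ with role $\rho$, $j\in e\cap K$, and $z_{je}=z^b$. By Lemma 1(a) for $\psi'$, the sum

$$\sum_{\rho,b}N_K(\rho,b)\,\overline{S_\rho}S_{\rho^b}\,P(h^b-\delta_{c_0,\rho})\,P'(z^b)\tag{7}$$

is determined for all $P,P'$ of degree at most $g$.

Fix $b$. We can eliminate any $b'\ne b$ by putting into $P'$ an affine factor that vanishes at $z^{b'}$ but not at $z^b$. If $h^{b'}\ne h^b$, we can instead put an affine function of $w$ into $P$, since $w$ determines the histogram. At most one $b'\ne b$ has $h^{b'}=h^b$, and we eliminate it in $P'$.

- If $q=0$, there are at most $2g-1$ indices to eliminate. Use at most $g$ factors in $P'$ and $g-1$ in $P$. The remaining factor of $P$ is $r$ or $1-r$, and selects $\rho$.
- If $q>0$, there are at most $2g$ indices to eliminate. Use at most $g$ factors in each polynomial. Eq. 7 becomes a known nonzero multiple of $N_K(H,b)+\bar sN_K(T,b)$, which determines both counts.

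Thus every $N_K(\rho,b)$ is determined.

Let $h$ be the histogram of a hyperedge in $E_m\setminus E_{m+1}$. Choose $(c,\rho')$ with $h(c,\rho')>0$ and $\psi^{-1}(c)\subseteq V_m$. Sum the counts for the view $h-\delta_{c,\rho'}$ over all classes $K\subseteq\psi^{-1}(c)$. The result is $h(c,\rho')$ times the number of hyperedges of $E_m$ that have histogram $h$ and contain $i$ with role $\rho$. Hence the views of $i$ in $E_m\setminus E_{m+1}$ are determined. For a node of $V_m$, these views are its list. Together with $\mathrm{CR}_{m-1}(\psi)$, this proves the claim.

*Counting rounds.* One round determines degrees, by Lemma 1(b). So if $\psi$ is $m$-adapted, the claim shows that $\mathrm{SR}^{2^m}(\psi)$ determines degrees in $E_{m+1}$ and is $(m+1)$-adapted. After $2^\ell-1$ rounds the coloring is $\ell$-adapted. From then on, every $2^\ell$ rounds match one round of $\mathrm{CR}_\ell=\mathrm{CR}$. Since SR stabilizes within $n-1$ rounds, Theorem 1(2) gives the stated depth. □

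For the counterexamples, a *pattern* is a colored hypergraph whose hyperedges consist of $k_H$ head slots and $k_T$ tail slots, where one node may fill several slots of a hyperedge. A node has one view for each slot it fills.

**Lemma 3.** *For every pattern there is a hypergraph with equally many copies of each pattern node, each copy having the color and the multiset of views of its original. Any two of its hyperedges share at most one node.*

*Proof.* Let $I$ be the set of all slots, and let $v_\iota$ fill slot $\iota$. Take nodes $(v,\gamma)$ and hyperedges $(e,\gamma)$ for $\gamma\in\mathbb Z_3^I$. Put $(v_\iota,\gamma+\delta_\iota)$ in slot $\iota$ of $(e,\gamma)$. The members of a hyperedge are distinct, and each copy of $v$ occupies exactly one copy of each slot filled by $v$. If distinct hyperedges $(e,\gamma)$ and $(e',\gamma')$ meet through slots $\iota,\iota'$, then $\iota\ne\iota'$ and $\gamma'-\gamma=\delta_\iota-\delta_{\iota'}$. This determines $\iota$. □

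*Proof of Theorem 2(2).* Each pattern below has two nodes $u^+,u^-$ of color $u$, with different multisets of views and equal observables. Nodes of color $o$ all have the same views, and each remaining color has one node. The hypergraph from Lemma 3 is therefore stable under SR, so Theorem 1(1) applies. One round of CR separates the copies of $u^+$ from those of $u^-$.

Put $b_x=(-1)^x\binom px$. Then $\sum_{x=0}^pb_xG(x)=0$ for every polynomial $G$ of degree less than $p$.

*Pattern A: zero charge.* Let $p=2g$, or $p=0$ for the role-blind MLP. For $0\le x\le p$, take $2^{p+1}$ hyperedges of type $x$, whose colors, with exponents denoting multiplicities, are

$$\text{head: }u,\ o,\ \alpha^x,\ \beta^{p-x};\qquad\text{tail: }u,\ \alpha^{p-x},\ \beta^x.$$

In type $x$, node $u^\pm$ fills $2^p\pm b_x$ head slots and $2^p\mp b_x$ tail slots. There are $2^{p+1}$ nodes of color $o$, each filling one slot of every type. Every hyperedge thus contains a node of degree $p+1=t+1$.

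A hyperedge of type $x$, seen from color $u$ with role $\rho$, contributes

$$f(u,h_x-\delta_{u,\rho})\sum_{\rho'}h_x(c,\rho')\,f(c,h_x-\delta_{c,\rho'}).$$

The sum has degree at most $g$ in $x$. Indeed, its two values of $f$ have the same coefficient of $x^g$, and $h_x(c,H)+h_x(c,T)$ is constant. The first factor changes between the two roles by a polynomial of degree at most $g-1$. The head contribution minus the tail contribution is therefore a polynomial $G$ of degree less than $p$. For the role-blind MLP, $G=0$. The observables of $u^+$ and $u^-$ differ by $2\sum_xb_xG(x)=0$.

*Pattern B: degree $g$, any charge.* Let $p=2g+2$. For $0\le x\le p$, type $x$ has head $u$ and tail $o^x,\beta^{p-x}$. Put $N=2^{p+1}p!$. Take $m_0=2$ hyperedges of type $0$ and $m_x=N/x$ of each type $x\ge1$. Node $u^\pm$ fills $m_x/2\pm b_x$ heads of type $x$. Each of $N$ nodes of color $o$ fills one slot of every type $x\ge1$.

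One step of $p$-peeling deletes all types $x\ge1$. Nodes of color $u$ then have degree at most two, so the hypergraph is $p$-degenerate. The contribution of type $x$ to an observable of $u^\pm$ has degree at most $2g+1<p$ in $x$, so the observables agree.

*Pattern C: role-blind MLP, any charge.* For $x\in\{0,1,2\}$, type $x$ has head $u,\alpha^x,\beta^{2-x}$ and tail $\alpha^{2-x},\beta^x$. Node $u^+$ lies in one hyperedge of type $0$ and one of type $2$. Node $u^-$ lies in two of type $1$. The hypergraph is 2-degenerate. All unoriented histograms agree, so each contribution is affine in $x$ and the observables agree. □

### A.4 THE SHAPE THRESHOLDS

*Proof of Theorem 3(1).* For sufficiency we show that every invisible $\mu$ vanishes, so that SR and CR coincide. If $k\le2g+1$, the indicator of a view $\alpha$ is a multiple of $z^{\underline\alpha}$, which has degree $k-1\le2g$. Lemma 1(b) applies.

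Let $k=2g+2$. We treat $k_H\ge2$, the case $k_T\ge2$ being symmetric. Take $P,P'$ in Eq. 5 to be functions of $w$, and discard terms of lower degree by Lemma 1(b). For $c\ne c_0$ and $|\alpha|=2g$, it follows that $\mu$ annihilates

$$\overline{S_i}\big(w^{\underline{\alpha+\delta_{c,H}}}+s\,w^{\underline{\alpha+\delta_{c,T}}}\big).$$

Each monomial is supported on at most one view. Every view with $|w|=k-1$ contains a head, so it has the form $\alpha+\delta_{c,H}$. If $r=1$ in this view, then $\alpha+\delta_{c,T}$ has too many tails to be a view, and $\mu$ vanishes at $\alpha+\delta_{c,H}$. If $r=0$, then $\alpha+\delta_{c,T}$ is a view with $r=1$, and the same conclusion follows. Thus $\mu$ is supported on $|w|\le2g$.

On this support, every function of $w$ is a polynomial of degree at most $2g$. For $q>0$, Lemma 1(b) gives $\mu=0$.

For $q=0$, it gives $\mu(w,0)+\mu(w,1)=0$. When $|w|=2g$, both roles are possible only if $w$ has exactly $k_H-1$ heads, so $\mu$ vanishes at the other such $w$. Eq. 5 with $P=rP_0(w)$ shows, as above, that $\mu$ annihilates

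$$r\big(w^{\underline{\alpha+\delta_{c,H}}}+w^{\underline{\alpha+\delta_{c,T}}}\big),\qquad|\alpha|=2g-1.$$

At most one of the two exponents has $k_H-1$ heads. Hence $\mu$ is supported on $|w|\le2g-1$, and Lemma 1(b) gives $\mu=0$.

For necessity let $k\ge2g+3$. Give one slot color $u$. Let each of $2g+2$ further slots take one of two colors of its own, according to a bit, and give all remaining slots one further color. Take one hyperedge for every bit string. Place $u^+$ in those of even parity and $u^-$ in those of odd parity, with one node of every other color. Each contribution to an observable of $u^\pm$ has degree at most $2g+1$ in the $2g+2$ bits, so its sums over the two parities agree. Lemma 3 and Theorem 1(1) apply as before. □

*Proof of Theorem 3(2).* If $k\le4$ or $\min\{k_H,k_T\}=1$, then for each $r$ one side of a view has at most one member. Given the unoriented histogram, that side determines the view. The indicator of each view is then affine in $z$, and Lemma 2 gives $\mu=0$.

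In all other cases, one side has at least three nodes and the other at least two. Use Pattern C, reversed if necessary, and fill the additional slots with one node of a new color. □

### A.5 THE DENSITY THRESHOLD

A real function $\mu$ on subsets of $V$ has *strength $a$* if $\sum_{e\supseteq A}\mu(e)=0$ whenever $|A|\le a$. If it is supported on sets of one size, at least $a$, it suffices to check $|A|=a$. We use the following form of a bound of Frankl & Pach (1983).

**Lemma 4.** *A nonzero $\mu$ of strength $a$ is positive on at least $2^a$ sets. If $a\ge1$, every node covered by its support lies in at least $2^{a-1}$ of these sets.*

*Proof.* The case $a=0$ is clear. For any node $v$, the restrictions of $\mu$ to sets containing $v$ and to sets avoiding $v$ have strength $a-1$. The support has at least two sets, so both restrictions are nonzero for some $v$. Induction gives both statements. □

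Write $K=\binom ka$.

*Proof of Theorem 4(1).* For a set $\mathcal S$ of hyperedges, put $\Phi(\mathcal S)=|\bigcup\mathcal S|-(k-\theta)|\mathcal S|$. Let $C=1+K\big(1+\theta/(\theta^*-\theta)\big)$. For $p\le C$, the expected number of sets of $p$ hyperedges spanning $v$ nodes is $O(n^{v-(k-\theta)p})$. Hence, with probability tending to one,

$$\Phi(\mathcal S)\ge0\qquad\text{for all }\mathcal S\subseteq E\text{ with }|\mathcal S|\le C.\tag{8}$$

Assume this event. Since $a\ge4$, we have $k\le(a+1)(k-a)\le2^{a-1}(k-a)$. Consequently:

$(\ast)$ No nonempty $\mathcal S\subseteq E$ with $|\mathcal S|\le C$ covers each of its nodes at least $2^{a-1}$ times.

Indeed, such a set would have $\Phi(\mathcal S)\le(\theta-a)|\mathcal S|<0$.

Suppose $\mathcal H'$ has the same scalar operators at zero charge as $\mathcal H$ on one-hot identifiers. For small generators these operators are the observables divided by $k\eta$, so the observables agree. Given an $a$-set $A$ and $i\in A$, apply Lemma 1(a) with two other members of $A$ as the observing node and the target color. Let $P,P'$ be products of membership indicators of the remaining $2g$ nodes. It follows that $\mathcal H$ and $\mathcal H'$ have equally many hyperedges that contain $A$ and give $i$ a prescribed role.

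*The node sets of the hyperedges agree.* Let $\mu(e)$ be the multiplicity of the $k$-set $e$ in $\mathcal H$ minus that in $\mathcal H'$. It has strength $a$. Suppose $\mu\ne0$, with positive support $E^+\subseteq E$ and negative support $E^-$. Say that a set *touches* $\mathcal S$ if it shares at least $a$ nodes with a member of $\mathcal S$. Start with a single member of $E^+$, so that $\Phi(\mathcal S)=\theta$, and apply the following moves while possible.

1. Add a member of $E^+\setminus\mathcal S$ that touches $\mathcal S$.
2. If $e'\in E^-$ touches $\mathcal S$ and has $a$-subsets contained in no member of $\mathcal S$, add for each such subset a member of $E^+$ containing it. One exists because $\mu$ has strength $a$.

The first move lowers $\Phi$ by at least $a-\theta\ge\theta^*-\theta$.

For the second, let $e_1,\dots,e_p$ be the distinct added sets, where $1\le p\le K$. Put $A_j=e'\cap e_j$, and let $A_0=e'\cap\bigcup\mathcal S$ before the move. The change in $\Phi$ is at most

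$$\sum_{j=0}^p(k-|A_j|)-p(k-\theta)=(k-\theta)-\sum_{j=0}^p(|A_j|-\theta).\tag{9}$$

For integers $a\le x\le k$ we have $x-\theta^*\ge(k-\theta^*)\binom xa/K$, because equality holds at both endpoints and the right side is convex. The sets $A_0,\dots,A_p$ cover all $a$-subsets of $e'$, so $\sum_j(|A_j|-\theta^*)\ge k-\theta^*$. Eq. 9 is therefore at most $-p(\theta^*-\theta)$.

Every move thus lowers $\Phi$ by at least $\theta^*-\theta$ and adds at most $K$ sets. By Eq. 8, the process stops with $|\mathcal S|\le C$.

Let $\mathcal S^-$ consist of the members of $E^-$ that touch the final $\mathcal S$. If an $a$-set lies in a member of $\mathcal S$, then all sets in the support of $\mu$ that contain it belong to $\mathcal S\cup\mathcal S^-$. Any other $a$-set lies in no member of $\mathcal S\cup\mathcal S^-$. The restriction of $\mu$ to $\mathcal S\cup\mathcal S^-$ therefore has strength $a$, and Lemma 4 contradicts $(\ast)$.

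*The roles agree.* Suppose the role of some node $i$ differs in some hyperedge, and now put $\mu(e)=\mathbf 1[i\in H(e)]-\mathbf 1[i\in H'(e)]$. Starting from one set in its support, repeatedly add sets of the support that touch the current family. As before, this stops at a family $\mathcal S\subseteq E$ with $|\mathcal S|\le C$.

The sums of $\mu$ over supersets of each $a$-set containing $i$ vanish, and they still vanish after restriction to $\mathcal S$. Hence $e\setminus\{i\}\mapsto\mu(e)$, for $e\in\mathcal S$, has strength $a-1$. Apply Lemma 4 to this function and its negative. Every covered node other than $i$ lies in at least $2\cdot2^{a-2}$ members of $\mathcal S$, and $i$ lies in all members. This contradicts $(\ast)$, so $\mathcal H'=\mathcal H$. □

*Proof of Theorem 4(2).* Let the *table* of a hypergraph record, for each $a$-set with assigned roles, the number of hyperedges that contain it with those roles. By uniformity, it also determines these counts for smaller sets.

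For a fixed signal and generator, the contribution of a hyperedge to $D_i$, or to the unnormalized sum in Eq. 1, is a polynomial of degree at most $2g+2=a$ in its node–role indicators. Distinct hypergraphs with equal tables are therefore $g$-twins.

Condition on the number $m$ of hyperedges, which is $\Theta(n^\theta)$ with probability tending to one. The hypergraph is then uniform on a set of size at least

$$\Big(\tbinom nk\big/m\Big)^m=n^{(k-\theta+o(1))m}.$$

A table is a multiset of $Km$ elements from a set of size $N\le(2n)^a$. The number of tables is thus at most

$$\binom{N+Km}{Km}\le\Big(3+\frac{3N}{Km}\Big)^{Km}\le n^{(K\max\{a-\theta,\,0\}+o(1))m}.$$

For $\theta^*<\theta<k$, the number $\kappa=k-\theta-K\max\{a-\theta,0\}$ is positive. The probability that the table is shared by at most $n!$ of these hypergraphs is at most $n!\,n^{-(\kappa-o(1))m}$. This tends to zero, since $\theta>\theta^*\ge a-1>1$. At most $n!$ hypergraphs on $V$ are isomorphic to $\mathcal H$, so with probability tending to one it has a non-isomorphic twin. □
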